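\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

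\title{Minimax Sample Complexity of Conditional Value-at-risk based Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample guarantees for variational inequalities (VIs) defined by the component-wise conditional value-at-risk (CVaR) grow with the covering number of the feasible set. We determine when this growth is unavoidable. Suppose the feasible set is a convex compact subset of $[0,1]^n$, the CVaR map at level $\alpha\in(0,1]$ is $M$-Lipschitz in the maximum norm, and each random component has variance at most $\sigma^2$. No monotonicity is assumed. For a residual $\eps$ that is small relative to $\sigma$ and $M$, we find the minimax number of samples up to absolute constants. At fixed confidence it is $\sigma^2(\alpha\eps)^{-2}\log(n\log(M/\eps))$ if one component is uncertain, and $\sigma^2(\alpha\eps)^{-2}\,n\log(M/\eps)$ if two or more are. The lower bounds hold for all estimators, including those that see every sampled map in full and have unlimited computing power. For bounded Lipschitz random functions, we obtain the same dichotomy at fixed accuracy. We also show that risk aversion alone can cause the dependence on dimension. For each fixed $\alpha<1$, order $n$ samples can be necessary even if every realization of the map is strongly monotone, Lipschitz and bounded, with constants independent of $n$. For $\alpha=1$, such problems have a dimension-free guarantee. We apply the results to CVaR-based Wardrop equilibria with general path costs.
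\end{abstract}

\section{Introduction}

Let $\XX\subset\R^n$ be nonempty, compact and convex. The variational inequality $\VI(\XX,F)$ asks for $x^*\in\XX$ with
\begin{equation}\label{eq:vi}
(x-x^*)^\top F(x^*)\ge0\quad\text{for all }x\in\XX .
\end{equation}
We write $\SOL(\XX,F)$ for its solution set, and we study maps with components
\begin{equation}\label{eq:F}
F_i(x)=\CVaR_\alpha[f_i(x,u)]=\inf_{t\in\R}\Bigl\{t+\frac1\alpha\Eb_\Pb[f_i(x,u)-t]_+\Bigr\}.
\end{equation}
Here $f:\XX\times\UU\to\R^n$ is a known continuous function, $\UU$ is compact, and the distribution $\Pb$ of $u$ is accessible only through independent samples. We allow any $\alpha\in(0,1]$. The value $\alpha=1$ gives the usual stochastic VI, in which $F$ is an expectation. The question of this paper is how many samples the best possible method needs to solve~\eqref{eq:vi} approximately.

The standard method is sample average approximation (SAA), which replaces $\Pb$ by the empirical distribution. Its finite-sample theory combines a pointwise deviation inequality with a cover of $\XX$~\cite{SX,Xu}. Cherukuri~\cite{Ch} developed this theory for~\eqref{eq:F}. For bounded Lipschitz functions and an error $\eps$ in each component, the guarantee there is of order $n/(\alpha\eps^2)$, up to logarithms. When decision and uncertainty separate, no cover is needed and $n$ improves to $\log n$. That paper attributes the difference to the interdependence of $x$ and $u$, and it raises the problem of sampling more efficiently in high dimension. Other work on~\eqref{eq:F} proves consistency of quasi-Monte Carlo schemes~\cite{MM} and convergence of stochastic approximation when $F$ is strictly monotone~\cite{VC}.

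Neighboring problems suggest that the covering number could be removed. In stochastic convex optimization, SAA may need order $n$ samples~\cite{Fe}, while regularized estimators have dimension-free guarantees~\cite{SSSS}. Under Euclidean variance bounds, such guarantees are also known for monotone VIs~\cite{JNT,JLZ} and for stationary points of smooth nonconvex functions~\cite{GL}. A lower bound for SAA therefore does not settle the question. The closest lower bound for all estimators that we know is due to Areces, Duchi and Sommers~\cite{ADS}. It concerns stationary points of Lipschitz convex losses and is logarithmic in the dimension.

Finding a fixed point is known to require exponentially many function evaluations~\cite{HPV}. Such query bounds do not apply here, because one sample reveals the entire function $f(\cdot,u)$. We do borrow geometric ideas from that literature: following a hidden path~\cite{HPV,Pa}, drawing it in the plane~\cite{CD}, folding a large grid into a high-dimensional cube~\cite{CDT}, and embedding a path with an error-correcting code~\cite{Ru}. The new ingredient is statistical. Each sample shows the path with a small fraction of its edges deleted. The deletions hardly change $F$ at any point. However, the edges missing from all samples cut the path into fragments whose order cannot be recovered.

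Our contributions are the following.
\begin{enumerate}
\item For Lipschitz $F$, bounded variance and sufficiently small $\eps$, we determine the minimax sample complexity up to absolute constants (Theorem~\ref{th:main}). Once two components of $f$ depend on $u$, every estimator pays for the full logarithm of the covering number of the cube. This includes the risk-neutral case.
\item If only one component depends on $u$, a second logarithm appears, however $x$ and $u$ interact. The optimal estimator is a bisection along a continuum of solutions. It can be exponentially better than returning an arbitrary SAA solution.
\item For bounded Lipschitz functions, the setting of~\cite{Ch}, we prove the same dichotomy (Theorem~\ref{th:bounded}). These bounds match at fixed accuracy, but we do not determine their exact dependence on $\eps$.
\item For each fixed $\alpha<1$, a linear lower bound holds even when every $f(\cdot,u)$ is strongly monotone and Lipschitz, with constants independent of $n$ (Theorem~\ref{th:mono}). For $\alpha=1$, SAA solves such problems with a dimension-free number of samples.
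\end{enumerate}
All results concern the number of samples. The estimators are not computationally efficient, and the hard instances use very large finite sets $\UU$.

\medskip\noindent\textbf{Notation:} We write $[t]_+=\max\{t,0\}$ and $\norm{\cdot}_\infty$ for the maximum norm. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Outside Section~\ref{sec:mono}, Lipschitz constants refer to the maximum norm.

\section{Preliminaries}

\subsection{Approximate Solutions and Sample Complexity}

The \emph{residual} of $x\in\XX$ is
\[
\res(x,F):=\min\bigl\{\norm{e}_\infty \;\big|\; (y-x)^\top(F(x)+e)\ge0\text{ for all }y\in\XX\bigr\},
\]
and $x$ is an \emph{$\eps$-solution} if $\res(x,F)\le\eps$. Any solution of $\VI(\XX,\widetilde F)$ with $\sup_x\norm{\widetilde F(x)-F(x)}_\infty\le\eps$ is an $\eps$-solution. The residual is thus what the covering argument controls, before a problem-dependent modulus converts it into a distance from $\SOL(\XX,F)$. On a cube $[0,S]^n$, a point $x$ is an $\eps$-solution exactly when, for all $i$,
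\begin{equation}\label{eq:box}
x_i>0\ \Rightarrow\ F_i(x)\le\eps,\qquad x_i<S\ \Rightarrow\ F_i(x)\ge-\eps .
\end{equation}

A component $f_i$ is \emph{uncertain} if it depends on $u$. We consider two classes of problems.

\begin{assumption}[Bounded variance]\label{as:var}
Each $F_i$ is $M$-Lipschitz, and $\Var f_i(x,u)\le\sigma^2$ for all $i$ and $x$.
\end{assumption}

\begin{assumption}[Bounded Lipschitz functions]\label{as:bdd}
Each $f_i(\cdot,u)$ is $M$-Lipschitz and takes values in $[-\frac12,\frac12]$.
\end{assumption}

Assumption~\ref{as:bdd} implies the Euclidean Lipschitz condition of~\cite{Ch}. Lower bounds under it therefore apply to the class studied there.

\begin{definition}[Minimax sample complexity]
An \emph{estimator} is a possibly randomized map from $\UU^N$ to $\XX$. It may depend on $\XX$, $f$ and all parameters, but not on $\Pb$. For $1\le r\le n$, let $N^{\rm var}_r$ be the least $N$ with the following property. For every nonempty compact convex $\XX\subset[0,1]^n$ and every $f$ with at most $r$ uncertain components, some estimator returns an $\eps$-solution with probability at least $1-\zeta$ under every $\Pb$ for which Assumption~\ref{as:var} holds. Define $N^{\rm bdd}_r$ in the same way from Assumption~\ref{as:bdd}.
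\end{definition}

The answers will be expressed through
\begin{equation}\label{eq:E}
\EE_1(K):=\log(n\log K),\qquad \EE_r(K):=n\log K\quad\text{for }r\ge2 .
\end{equation}

\subsection{Risk Measures}

CVaR is positively homogeneous, commutes with adding constants, and is at least the mean~\cite{SDR}. Its definition also gives
\begin{equation}\label{eq:cvar-lip}
|\CVaR_\alpha[Z]-\CVaR_\alpha[Z']|\le\min\bigl\{\sup|Z-Z'|,\ \alpha^{-1}\Eb|Z-Z'|\bigr\}
\end{equation}
and
\begin{equation}\label{eq:cvar-rare}
\CVaR_\alpha[Z]=\alpha^{-1}\Eb Z\quad\text{if }Z\ge0\text{ and }\Pb(Z>0)\le\alpha .
\end{equation}
By~\eqref{eq:cvar-lip}, each $F_i$ is $M$-Lipschitz under Assumption~\ref{as:bdd} as well. The next lemma uses the classical median-of-blocks device~\cite{DLLO} and is proved in the appendix.

\begin{lemma}[Estimating one CVaR]\label{le:est}
Let $N_0=\sigma^2/(\alpha\eps)^2$ if $\Var Z\le\sigma^2$ and $\eps\le\sigma$. Alternatively, let $N_0=1/(\alpha\eps^2)$ if $|Z|\le\frac12$ and $\eps\le1$. For $\zeta\le\frac12$, there is an estimate of $\CVaR_\alpha[Z]$ from $CN_0\log(1/\zeta)$ samples whose error exceeds $\eps/4$ with probability at most $\zeta$.
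\end{lemma}

\subsection{A Path with Deleted Edges}

Let $G$ be drawn uniformly from the directed paths that start at $0$ and visit each vertex of $\{0,1,\dots,J\}$ once. A \emph{$q$-thinning} of $G$ is the subgraph obtained by deleting each edge independently with probability $q$.

\begin{lemma}[The end of the path stays hidden]\label{le:path}
Given $k$ independent $q$-thinnings of $G$, any rule identifies the last vertex of $G$ with probability at most $2/(Jq^k)$.
\end{lemma}

\begin{proof}
The number $U$ of edges deleted in all $k$ thinnings is binomial with parameters $J$ and $q^k$. The observed edges form $U+1$ disjoint directed paths, counting isolated vertices. The candidates for $G$ correspond to the orderings of the $U$ fragments that do not contain $0$. The likelihood of a candidate depends only on how many edges were kept in each thinning, so all candidates are equally likely. If $U\ge1$, the last vertex is therefore conditionally uniform on $U$ vertices. The success probability is at most
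\[
\Eb\frac1{\max\{U,1\}}\le\Eb\frac2{U+1}\le\frac2{(J+1)q^k}.\qedhere
\]
\end{proof}

\section{Sample Complexity of $\VI(\XX,F)$}

We first give the two estimators. We then construct hard problems on large cubes of dimension one and two, and fold them into $[0,1]^n$.

\subsection{Upper Bounds}

We use Browder's theorem~\cite{Br} in the following form. If $\Psi:[a,b]\times\XX\to\XX$ is continuous, then $\{(t,x)\mid\Psi(t,x)=x\}$ has a connected subset that meets both $\{a\}\times\XX$ and $\{b\}\times\XX$.

\begin{proposition}[Upper bounds]\label{pr:upper}
Let Assumption~\ref{as:var} or~\ref{as:bdd} hold, with $\eps$ and $N_0$ as in the corresponding case of Lemma~\ref{le:est}. Suppose $\XX\subset[0,1]^n$, $K:=M/\eps\ge16$ and $\zeta\le\frac14$. If at most $r$ components are uncertain, then $CN_0(\EE_r(K)+\log(1/\zeta))$ samples suffice to find an $\eps$-solution with probability at least $1-\zeta$.
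\end{proposition}

\begin{proof}
\emph{The case $r\ge2$.} This is the usual covering argument. Take an $\eps/(4M)$-net of $\XX$ with at most $\lceil4K\rceil^n$ points. By Lemma~\ref{le:est} and a union bound, with probability at least $1-\zeta$ we estimate all components at all net points within $\eps/4$. Choose any map $\widetilde F$ with $M$-Lipschitz components that is within $\eps/4$ of these estimates. On the event just described, $F$ is such a map, and every such map is uniformly within $\eps$ of $F$. Return a solution of $\VI(\XX,\widetilde F)$.

\emph{The case $r=1$.} Let $f_1$ be the uncertain component, so that $F_2,\dots,F_n$ are known. Use a first batch of samples to estimate $F_1$ at one point. With probability at least $1-\zeta/2$, this gives an interval $[a,b]$ of length $4M$ that contains $F_1(\XX)$. Condition on such a batch.

Let $\Pi_\XX$ be the Euclidean projection onto $\XX$, and apply Browder's theorem to
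\[
\Psi(t,x)=\Pi_\XX\bigl(x-(t,F_2(x),\dots,F_n(x))\bigr).
\]
This gives a connected set $\mathcal K$ of fixed points, chosen without further knowledge of $\Pb$. For $(t,x)\in\mathcal K$ we have $\res(x,F)\le|g(t,x)|$, where $g(t,x):=F_1(x)-t$. Moreover, $g\ge0$ at $t=a$ and $g\le0$ at $t=b$.

Cover $[a,b]\times[0,1]^n$ by a grid of closed boxes, with side $\eps/4$ in $t$ and side $\eps/(4M)$ in $x$. Since $\mathcal K$ is connected, the boxes that meet it have a connected intersection graph. Following a simple path in this graph, choose points $p_0,\dots,p_m\in\mathcal K$ that start at $t=a$ and end at $t=b$, with consecutive points in equal or intersecting boxes. Then $\log m\le Cn\log K$ and
\[
g(p_0)\ge0\ge g(p_m),\qquad |g(p_j)-g(p_{j+1})|\le\eps .
\]

Now bisect the index interval $\{0,\dots,m\}$, using the same second batch for every estimate. At a midpoint $j$, let $\widehat g_j$ be the estimate of $g(p_j)$. If $|\widehat g_j|\le\eps/2$, return the $x$-part of $p_j$. Otherwise, replace the left endpoint by $j$ if $\widehat g_j>0$, and the right endpoint if $\widehat g_j<0$. When the endpoints are adjacent, return the $x$-part of the left one.

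Compare this with the bisection that uses the true signs and never stops early, with a fixed rule for zeros. The latter visits at most $\lceil\log_2m\rceil$ indices, which do not depend on the second batch. A batch of size $CN_0\log(n\log K/\zeta)$ therefore estimates all of them within $\eps/4$, with probability at least $1-\zeta/2$. On this event, induction shows that our bisection follows the same indices until it stops, because $|\widehat g_j|>\eps/2$ implies that $\widehat g_j$ has the correct sign. An early stop gives $|g|\le\eps$. So does a stop at adjacent endpoints, where $g$ changes sign and varies by at most $\eps$.
\end{proof}

\subsection{Hard Problems in One and Two Dimensions}

In the next lemma, a state $\theta$ is drawn uniformly from a finite set. Observations $o$ take finitely many values and are independent and identically distributed given $\theta$. Each observation determines a field $\Phi_o$, and $\overline\Phi_\theta:=\Eb[\Phi_o\mid\theta]$. We call a point $s$ \emph{critical} if $\res(s,\overline\Phi_\theta)<\frac12$.

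\begin{lemma}[Fields with hidden solutions]\label{le:fields}
There are absolute constants $c_0>0$, $C_0\ge2$ and $S_0$ with the following property. Let $S\ge S_0$ and $r\in\{1,2\}$, and put $D_1=\log\log S$ and $D_2=\log S$. There is a model as above, with $C_0$-Lipschitz fields $\Phi_o:[0,S]^r\to[-1,1]^r$, in which any rule using at most $c_0D_r$ observations finds a critical point with probability at most $\frac1{10}$.
\end{lemma}

\begin{proof}
It suffices to work on a cube of side at most $S$, since stretching the domain preserves~\eqref{eq:box} and does not increase Lipschitz constants.

\emph{The case $r=1$.} Let $m=\lfloor\log_2(S-1)\rfloor$, and use the interval $[-1,2^m]$. Identify the integers $0,\dots,2^m-1$ with binary strings, most significant bit first. The state $\theta$ is one such string. An observation erases each bit of $\theta$ independently with probability $\frac14$.

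For an integer $0\le j<2^m$, find the first unerased position at which $j$ differs from $\theta$. Set $\Phi_o(j)=1$ if $j$ has a one there, and $\Phi_o(j)=-1$ if it has a zero. If there is no such position, set $\Phi_o(j)=0$. Put $\Phi_o(-1)=-1$ and $\Phi_o(2^m)=1$, and interpolate linearly.

For $j\ne\theta$, the first differing bit survives with probability $\frac34$. Hence $\overline\Phi_\theta\ge\frac12$ on $[\theta+1,2^m]$ and $\overline\Phi_\theta\le-\frac12$ on $[-1,\theta-1]$. Critical points thus lie in $(\theta-1,\theta+1)$, and any point is critical for at most two states.

After $k$ observations, $\theta$ is conditionally uniform on $2^U$ strings, where $U$ is binomial with parameters $m$ and $4^{-k}$. If $k\le\frac12\log_4m$, the success probability is at most $2\,\Eb2^{-U}\le2e^{-\sqrt m/2}$. This proves the claim for large $S$.

\emph{The case $r=2$.} Let $J=\lfloor S\rfloor-3$. The state is the path $G$ of Lemma~\ref{le:path}, and an observation is a $\frac1{20}$-thinning $G'$. We define a field $\Phi_{G'}$ from the edge set of $G'$ alone. Identify $\R^2$ with $\mathbb C$.

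Divide $[0,J+1]^2$ into unit cells, with columns and rows numbered $0,\dots,J$. Draw an edge $(a,b)$ of $G'$ as a walk on cells. It starts at the diagonal cell $(a,a)$, follows row $a$ to column $b$, and follows column $b$ to $(b,b)$. Add one fixed step that enters cell $(0,0)$ from outside through its bottom side. Horizontal steps in row $a$ belong only to the edge leaving $a$, and vertical steps in column $b\ne0$ belong only to the edge entering $b$. Each side of a cell is therefore crossed at most once.

For a side of a cell, let $\omega$ be $1$ if a step enters the cell through it, $-1$ if a step leaves, and $0$ otherwise. Traverse the side counterclockwise with parameter $t\in[0,1]$, and set
\[
\Phi_{G'}=\exp(2\pi\mathrm i\,\omega t).
\]
The neighboring cell uses $-\omega$ and $1-t$, so the two definitions agree. Extend the field into the cell as follows.

If the four values of $\omega$ sum to zero, assign integer heights to the corners whose counterclockwise increments are these values. Let $H$ be their bilinear interpolation, and set $\Phi_{G'}=\exp(2\pi\mathrm iH)$. If the sum is not zero, give the center of the cell the value $0$ and interpolate linearly along rays to the boundary. Both extensions have modulus at most one and an absolute Lipschitz constant. The first has modulus exactly one.

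Next, surround the square by a collar of width one. Let $\nu(s)$ be the Euclidean unit vector pointing from the center of the square to $s$. On the boundary of $[0,J+1]^2$, the field equals $1$ except on the entry side, where it makes one counterclockwise turn. It has the same winding number as $\nu$. On this boundary we can therefore write $\Phi_{G'}=\nu e^{\mathrm i\psi}$, where the real function $\psi$ is independent of $G'$, bounded and Lipschitz, with absolute constants. For $s$ in the collar, let $s^\circ$ be its radial projection onto the inner boundary and let $t\in[0,1]$ be its maximum-norm distance from the inner square. Set
\[
\Phi_{G'}(s)=\nu(s)\exp\bigl(\mathrm i(1-t)\psi(s^\circ)\bigr).
\]
The resulting field is Lipschitz with an absolute constant. On the outer boundary, its outward normal component is at least $1/\sqrt2$ for every $G'$. By~\eqref{eq:box}, no point of that boundary is critical.

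For the full path $G$, entries and exits balance in every cell except the diagonal cell of the last vertex. Thus $|\Phi_G|=1$ outside the interior of that cell. The field in any one cell depends on the presence of at most two edges of $G$, one for its row and one for its column. Consequently,
\[
|\overline\Phi_G(s)-\Phi_G(s)|\le2\cdot\tfrac2{20}=\tfrac15\quad\text{for all }s .
\]
Since $1/\sqrt2-1/5>1/2$, every critical point lies in the interior of the cell of the last vertex, and so identifies that vertex. By Lemma~\ref{le:path}, a rule with $k\le\frac12\log_{20}J$ observations succeeds with probability at most $2/\sqrt J$.
\end{proof}

\subsection{Folding into the Unit Cube}

We will use the deterministic components of the VI to confine approximate solutions to an exponentially long curve, or to a product of two such curves.

Fix an odd integer $B\ge3$ and put $w=1/(2B+1)$. Divide $[0,1]$ into $2B+1$ closed intervals of length $w$, alternately called \emph{flat} and \emph{steep}, beginning with a flat one. Let $\tau:[0,1]\to[0,1]$ be the continuous function with $\tau(0)=0$ that is constant on flat intervals and maps each steep interval affinely onto $[0,1]$. Since $B$ is odd, $\tau(1)=1$. For $d\ge1$, define
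\[
\gamma(t)=\bigl(t,\tau(t),\tau^2(t),\dots,\tau^{d-1}(t)\bigr),\qquad\Gamma=\gamma([0,1])\subset[0,1]^d,
\]
where powers denote iterates. Let $s(\gamma(t))$ be the $\ell_1$-length of $\gamma([0,t])$ divided by $w$, and put $S=s(\gamma(1))$. The last coordinate has total variation $B^{d-1}$, so $S\ge B^d$.

\begin{lemma}[Properties of the folded curve]\label{le:fold}
\hfill
\begin{enumerate}
\item If $y,y'\in\Gamma$ and $\norm{y-y'}_\infty<w$, then $|s(y)-s(y')|\le3\norm{y-y'}_\infty/w$.
\item Let $\eta\le w$, and let $x\in[0,1]^d$ satisfy $|x_j-\tau(x_{j-1})|\le\eta$ for $2\le j\le d$. There is $y\in\Gamma$, determined by $x$, with $\norm{x-y}_\infty\le\eta$. If $x_1\in\{0,1\}$, then $y_1=x_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $y=\gamma(t)$ and $y'=\gamma(t')$ with $t\le t'$. Put $\Delta=\norm{y-y'}_\infty$ and $I_j=\tau^{j-1}([t,t'])$. If $\tau^{j-1}$ is monotone on $[t,t']$, then $|I_j|=|y_j-y'_j|<w$. In that case $I_j$ meets at most one steep interval, so $\tau^j$ is also monotone on $[t,t']$. By induction all coordinates are monotone, and the arc has length $\sum_j|I_j|$, with $|I_j|\le\Delta$.

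Let $j$ be the first index for which $I_j$ meets a flat interval, or $j=d$ if there is none. For $i<j$ we have $|I_i|=w|I_{i+1}|$. If $j<d$, then $I_{j+1}$ contains $0$ or $1$ and has length less than $w$. It lies in a flat interval, so all later $I_i$ are single points. The length of the arc is at most $\Delta/(1-w)+\Delta\le3\Delta$.

(ii) Let $j$ be the first index for which $x_j$ lies in a flat interval, or $j=d$ if there is none. Set $y_j=x_j$ and $y_{i+1}=\tau(y_i)$ for $i\ge j$. If $j<d$, then $y_{j+1}=\dots=y_d\in\{0,1\}$. The coordinate $x_{j+1}$ is within $\eta$ of this common value, hence lies in the same flat interval. Induction gives $|x_i-y_i|\le\eta$ for all $i>j$.

For $i=j-1,\dots,1$, let $y_i$ be the preimage of $y_{i+1}$ in the steep interval containing $x_i$. Backward induction gives
\[
|y_i-x_i|=w\,|y_{i+1}-\tau(x_i)|\le2w\eta\le\eta .
\]
Finally, $x_1\in\{0,1\}$ implies $j=1$.
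\end{proof}

\begin{proposition}[Hard instances]\label{pr:lower}
Let $r\in\{1,2\}$, $n\ge r$, $\eps>0$ and $0<p\le\alpha/2$. Let $B\ge\max\{3,S_0\}$ be odd, and form the curve above with $d=\lfloor n/r\rfloor$. Put $C_1=3C_0$. There are a finite set $\UU$, a function $f$ on $[0,1]^n\times\UU$ with $r$ uncertain components, and finitely many distributions $\Pb_\theta$, with the following properties.
\begin{enumerate}
\item The deterministic components take values in $[-2\eps,2\eps]$. Under each $\Pb_\theta$, all components of $F$ are $(16C_1\eps/w^2)$-Lipschitz.
\item The uncertain components take values in $[-4\eps,-4\eps+8\alpha\eps/p]$, are $4C_1\alpha\eps/(pw)$-Lipschitz for every $u$, and have variance at most $64\alpha^2\eps^2/p$.
\item For $\zeta\le\frac14$, any estimator that returns an $\eps$-solution with probability at least $1-\zeta$ under every $\Pb_\theta$ uses at least $c\,(D_r+\log(1/\zeta))/p$ samples. Here $D_r$ is as in Lemma~\ref{le:fields}, with $S\ge B^d$.
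\end{enumerate}
\end{proposition}

\begin{proof}
Split the coordinates into $r$ blocks of size $d$. If one coordinate is left over, set its component to zero and ignore it. Let $\eta=w/(8C_1)$. Within each block, the component belonging to $x_j$, for $j\ge2$, is
\begin{equation}\label{eq:det}
\frac\eps\eta\bigl(x_j-\tau(x_{j-1})\bigr),\quad\text{truncated to }[-2\eps,2\eps].
\end{equation}
Its Lipschitz constant is at most $2\eps/(\eta w)=16C_1\eps/w^2$.

Take the fields of Lemma~\ref{le:fields} on $[0,S]^r$. For $y\in\Gamma^r$, let $s(y)\in[0,S]^r$ be obtained by applying $s$ to each block. Each component of $y\mapsto\Phi_o(s(y))$ is $(C_1/w)$-Lipschitz on $\Gamma^r$. For distances below $w$ this follows from Lemma~\ref{le:fold}(i), and for larger distances from boundedness. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extending and truncating, we obtain $(C_1/w)$-Lipschitz functions $\phi_{o,i}:[0,1]^n\to[-1,1]$ for $i\le r$.

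Let $\UU$ consist of all possible observations and a symbol $\bot$. Under $\Pb_\theta$, the variable $u$ is an observation drawn given $\theta$ with probability $p$, and equals $\bot$ otherwise. Denote by $f_{(i)}$ the component belonging to the first coordinate of block $i$, and define
\[
f_{(i)}(x,\bot)=-4\eps,\qquad
f_{(i)}(x,o)=-4\eps+\frac{4\alpha\eps}p\bigl(1+\phi_{o,i}(x)\bigr).
\]
The function $f$ does not depend on $\theta$. By~\eqref{eq:cvar-rare},
\begin{equation}\label{eq:Fhard}
F_{(i)}(x)=4\eps\,\Eb[\phi_{o,i}(x)\mid\theta].
\end{equation}
Claims (i) and (ii) follow from these formulas.

Let $x$ be an $\eps$-solution. Since $\tau$ takes values in $[0,1]$, conditions~\eqref{eq:box} and~\eqref{eq:det} give $|x_j-\tau(x_{j-1})|\le\eta$ in every block, including when $x_j\in\{0,1\}$. Let $y\in\Gamma^r$ be the point given by Lemma~\ref{le:fold}(ii). From~\eqref{eq:Fhard},
\[
\Bigl|\frac{F_{(i)}(x)}{4\eps}-\overline\Phi_{\theta,i}(s(y))\Bigr|\le\frac{C_1\eta}w=\frac18 .
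\]
If the first coordinate of block $i$ is $0$ or $1$, then the $i$-th coordinate of $s(y)$ is $0$ or $S$, respectively. Hence~\eqref{eq:box} gives $\res(s(y),\overline\Phi_\theta)\le\frac14+\frac18<\frac12$. An $\eps$-solution therefore yields a critical point, by a rule that does not involve $\theta$.

Draw $\theta$ uniformly, and consider an estimator with $N$ samples. The set of samples equal to $\bot$ is independent of $\theta$. If $10pN\le c_0D_r$, Markov's inequality shows that more than $c_0D_r$ samples differ from $\bot$ with probability at most $\frac1{10}$. By Lemma~\ref{le:fields}, the estimator then succeeds with probability at most $\frac15$. Thus $N>c_0D_r/(10p)$.

Finally, all samples equal $\bot$ with probability $(1-p)^N\ge e^{-2pN}$. On that event the estimator fails with probability at least $\frac9{10}$. Thus $\zeta\ge\frac9{10}e^{-2pN}$, which gives $N\ge\log(1/\zeta)/(4p)$. The two bounds together prove (iii).
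\end{proof}

\subsection{The Minimax Rates}

We can now state the main result. Recall $\EE_r$ from~\eqref{eq:E}.

\begin{theorem}[Minimax sample complexity]\label{th:main}
There are absolute constants $c,C,K_0>0$ such that, for all $1\le r\le n$, $\alpha\in(0,1]$, $\zeta\in(0,\frac14]$ and $0<\eps\le\min\{\sigma/12,M/K_0\}$,
\[
c\,\frac{\sigma^2}{\alpha^2\eps^2}\Bigl(\EE_r(M/\eps)+\log\frac1\zeta\Bigr)
\le N_r^{\rm var}\le
C\,\frac{\sigma^2}{\alpha^2\eps^2}\Bigl(\EE_r(M/\eps)+\log\frac1\zeta\Bigr).
\]
The lower bound holds with $\XX=[0,1]^n$ and $\UU$ finite.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{pr:upper}. Since $N_r^{\rm var}$ is nondecreasing in $r$, it suffices to prove the lower bound for $r\in\{1,2\}$. Apply Proposition~\ref{pr:lower} with
\[
p=64\alpha^2\eps^2/\sigma^2\le\alpha/2,
\]
and with $B$ the largest odd integer such that $16C_1(2B+1)^2\le M/\eps$. Assumption~\ref{as:var} then holds. If $K_0$ is large enough, $B$ is admissible and $\log B\ge\frac14\log(M/\eps)$. As $S\ge B^{\lfloor n/r\rfloor}$, we obtain $D_r\ge c\,\EE_r(M/\eps)$.
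\end{proof}

\begin{theorem}[Bounded Lipschitz functions]\label{th:bounded}
There are absolute constants $c,C,K_0>0$ such that, for all $1\le r\le n$, $\alpha\in(0,1]$, $\zeta\in(0,\frac14]$, $0<\eps\le\frac1{32}$ and $M\ge K_0$,
\[
\frac c{\alpha\eps}\Bigl(\EE_r(M)+\log\frac1\zeta\Bigr)
\le N_r^{\rm bdd}\le
\frac C{\alpha\eps^2}\Bigl(\EE_r(M/\eps)+\log\frac1\zeta\Bigr).
\]
\end{theorem}

\begin{proof}
Repeat the previous proof with $p=16\alpha\eps\le\alpha/2$, and with $B$ the largest odd integer such that $C_1(2B+1)^2\le M$. By Proposition~\ref{pr:lower}, all components take values in $[-\frac12,\frac12]$ and are $(C_1/w^2)$-Lipschitz for every $u$. Hence Assumption~\ref{as:bdd} holds.
\end{proof}

At fixed accuracy and $r\ge2$, Theorem~\ref{th:bounded} gives the exact order $\alpha^{-1}(n\log M+\log(1/\zeta))$. In particular, no estimator can extend the logarithmic dependence on $n$ from the separable case of~\cite{Ch} to the general case.

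\begin{remark}[SAA with one uncertain component]
For $r=1$, the SAA problem can have spurious solutions until the sample size is of order $n\log M$. Keep the curve and the components~\eqref{eq:det} from Theorem~\ref{th:bounded}. Let $\Phi_u$ have independent values in $\{-1,1\}$ at the integers of $[0,S]$, each with mean $\frac12$. Interpolate linearly and continue constantly after the last integer. Extend to $\phi_u$ as before, and take $f_1=\phi_u/2$. Assumption~\ref{as:bdd} holds, and $F_1\ge\Eb f_1=\frac14$ on $\Gamma$.

Suppose $N\le\frac12\log_4S$. With probability at least $1-2e^{-\sqrt S}$, all samples equal $-1$ at some integer and all equal $1$ at another. The empirical CVaR then vanishes at a point of $\Gamma$ strictly between them. This point solves the SAA problem and has true residual at least $\frac14$. At fixed $\alpha$, $\eps$ and $\zeta$, the bisection estimator needs only order $\log(n\log M)$ samples.
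\end{remark}

\section{Strongly Monotone Random Functions}\label{sec:mono}

One might hope to avoid the lower bound by requiring each realization $f(\cdot,u)$ to be strongly monotone. This works for expectations. We show that it fails at every risk level $\alpha<1$.

In this section, for vectors with $d$ coordinates, we use the normalized inner product $\langle x,y\rangle=x^\top y/d$ and its norm $\norm{\cdot}$. We write $\res_2$ for the residual with $\norm e$ in place of $\norm e_\infty$. Since $\res_2\le\res$, a lower bound for $\res_2$ also holds for $\res$. A map $g$ is \emph{$\mu$-strongly monotone} if $\langle g(x)-g(y),x-y\rangle\ge\mu\norm{x-y}^2$ for all $x,y$.

Let $J=\lfloor e^{d/400}\rfloor$. Hoeffding's inequality and a union bound give $v_1,\dots,v_J\in\{-1,1\}^d$ with $|\langle v_a,v_b\rangle|\le\frac1{10}$ for $a\ne b$. Put $v_0=0$. If at most six of $c_1,\dots,c_J$ are nonzero, then
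\begin{equation}\label{eq:code}
\Bigl\|\sum_{a\ge1}c_av_a\Bigr\|\ge\frac12\max_{a\ge1}|c_a| ,
\end{equation}
as one sees by taking the inner product with the vector whose coefficient is largest in absolute value. The next lemma is a version of the embeddings in~\cite{HPV,Ru}. We give a proof because we need it for paths with deleted edges.

\begin{lemma}[Euclidean path embedding]\label{le:tube}
Let $\rho=10^{-3}$. To every subgraph $G'$ of a path $G$ as in Lemma~\ref{le:path}, one can assign a map $T_{G'}:[-1,1]^d\to[-1,1]^d$, depending only on $G'$, such that:
\begin{enumerate}
\item $T_{G'}$ is Lipschitz with an absolute constant;
\item for each $x$, there are at most three edges of $G$ such that $T_{G'}(x)=T_G(x)$ whenever $G'$ contains them;
\item if $\norm{x-T_G(x)}\le\rho/2$, then $\norm{x-v_b}\le\rho/2$, where $b$ is the last vertex of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
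Draw each edge $(a,b)$ of $G'$ as the segment $[v_a,v_b]$, and let $\Lambda$ be the union of the segments. Parametrize each component by a piecewise affine curve $\ell$ that takes unit time per edge.

By~\eqref{eq:code}, edges without a common vertex are at distance at least $\frac14$. Consider points on consecutive edges $(a,b)$ and $(b,b')$, at parameter distances $\xi$ and $\xi'$ from $v_b$. Their coefficients of $v_b$ and $v_{b'}$ differ by $|\xi-\xi'|$ and $\xi'$, and one of these is at least $(\xi+\xi')/3$. On a single edge, the coefficient of the head changes at unit speed. Hence points of $\Lambda$ at distance less than $\frac14$ lie on the same component and satisfy
\begin{equation}\label{eq:param}
|t-t'|\le6\norm{\ell(t)-\ell(t')}.
\end{equation}

Let $\delta=\delta(x)$ be the distance from $x$ to $\Lambda$, taken to be infinite if $\Lambda$ is empty. When $\delta\le4\rho$, let $\ell(t_0)$ be a nearest point and define
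\[
t(x)=\min\bigl\{t+12\norm{x-\ell(t)}\;\big|\;\norm{x-\ell(t)}\le\tfrac1{10}\bigr\}.
\]
By~\eqref{eq:param}, the expression being minimized is at least $t_0-6\delta+6\norm{x-\ell(t)}$. At $t_0$ it equals $t_0+12\delta$. Thus $|t(x)-t_0|\le12\delta$, and every minimizer satisfies $\norm{x-\ell(t)}\le3\delta$. A minimizer for $x$ therefore remains admissible for nearby points, so $t(\cdot)$ is locally $12$-Lipschitz.

Let $\chi_1$ equal $\frac12$ on $[0,\rho]$ and $-\frac12$ on $[2\rho,\infty)$. Let $\chi_2$ equal $1$ on $[0,2\rho]$ and $0$ on $[3\rho,\infty)$. Interpolate both linearly. Set $T_{G'}(x)=0$ if $\delta\ge3\rho$, and otherwise
\[
T_{G'}(x)=\chi_2(\delta)\,\ell\bigl(t(x)+\chi_1(\delta)\bigr),
\]
where the argument of $\ell$ is truncated to the parameter interval of the component. This map takes values in the cube and is locally Lipschitz with an absolute constant. Since the cube is convex, (i) follows.

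From now on, let $\Lambda$, $\delta$ and $\ell:[0,J]\to\Lambda$ refer to $G$. If $\delta\ge3\rho$, then $T_{G'}(x)=0$ for all $G'$. Otherwise, the formula involves only parameters at distance less than one from $t_0$, and it is unaffected by shifting the parameter. Only the edge containing $\ell(t_0)$ and its two neighbors matter, which proves (ii).

For (iii), suppose $\norm{x-T_G(x)}\le\rho/2$. If $\delta\le\rho$, then $T_G(x)=\ell(t_1)$ with $t_1=\min\{t(x)+\frac12,J\}$. Inequality~\eqref{eq:param} gives $|t_1-t_0|\le9\rho$. Since $t(x)+\frac12\ge t_0+0.4$, we must have $t_1=J$, as required.

It remains to exclude $\delta>\rho$. In that case $T_G(x)\notin\Lambda$. Since $0\in\Lambda$, this forces $2\rho<\delta<3\rho$. Then $T_G(x)=\chi\ell(t_1)$ with $\chi\in[0,1]$ and $t_1=[t(x)-\frac12]_+$. If $t_1\le1$, this point lies on the first edge, a contradiction. So $t_1=j+\xi$ with an integer $j\ge1$ and $\xi\in[0,1)$, and $t_0-t_1\in[0.4,0.6]$.

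Compare the coefficients of $\ell(t_0)$ and $\chi\ell(t_1)$. If $t_0\le j+1$, those of the vertex $\ell(j+1)$ differ by at least $0.4$. If $t_0\ge j+1.1$, those of $\ell(j+2)$ differ by at least $0.1$. In the remaining case $\xi<0.7$, and those of $\ell(j+1)$ differ by at least $0.2$. By~\eqref{eq:code}, $\norm{\ell(t_0)-T_G(x)}\ge0.05$. But this distance is at most $\delta+\rho/2<0.05$, a contradiction.
\end{proof}

\begin{theorem}[Risk aversion forces dependence on dimension]\label{th:mono}
There are absolute constants $c,\eps_0,n_0>0$ with the following property. Let $\alpha\in(0,1)$, let $n\ge n_0$ be even, and put
\[
\XX=[-1,1]^n,\qquad \kappa=3+2\max\{1,\alpha/(1-\alpha)\}.
\]
There is a function $f$, with $\UU$ finite, such that every $f(\cdot,u)$ is $\frac12$-strongly monotone, is $\kappa$-Lipschitz, and has components bounded by $\kappa$ in absolute value, and the following holds.
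\begin{enumerate}
\item For every estimator $\widehat z$ using $N\le cn/\log(2/\alpha)$ samples, there is a distribution $\Pb$ under which, with probability at least $\frac12$, both $\res_2(\widehat z,F)>\eps_0$ and the distance in $\norm\cdot$ from $\widehat z$ to $\SOL(\XX,F)$ exceeds $\frac12$.
\end{enumerate}
In contrast:
\begin{enumerate}\setcounter{enumi}{1}
\item Let $f$ be any function with these three properties, let $\Pb$ be arbitrary, and replace CVaR by expectation. The SAA solution has expected residual $\res_2$, and expected distance from the true solution, at most $5\kappa^2/\sqrt N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $d=n/2$. Write $z=(x,y)$ with $x,y\in[-1,1]^d$, and let $\bar z=(x+y)/2$. Put $V_{G'}=\mathrm{id}-T_{G'}$. Let $L_0\ge1$ be an absolute Lipschitz constant for these maps, and set
\[
\eta=\frac1{2L_0},\qquad \beta=\min\Bigl\{1,\frac{1-\alpha}\alpha\Bigr\},\qquad q=\frac{\alpha\rho}{24},\qquad \eps_0=\frac{\eta\rho}4 .
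\]
Under $\Pb_G$, let $u=(\xi,G')$, where $\xi$ is a uniform random sign and $G'$ is an independent $q$-thinning of $G$. Note that $\CVaR_\alpha[\xi]=\CVaR_\alpha[-\xi]=\beta$. With $\mathbf 1$ the vector of ones, define
\[
f(z,u)=\begin{pmatrix}
x-\mathbf 1+\xi(\mathbf 1-y)/\beta+\eta V_{G'}(\bar z)\\[2pt]
y-\mathbf 1-\xi(\mathbf 1-x)/\beta+\eta V_{G'}(\bar z)
\end{pmatrix}.
\]
Apart from the terms in $V_{G'}$, this map is affine, with matrix equal to the identity plus a skew-symmetric matrix of norm $1/\beta$. The terms in $V_{G'}$ form a $\frac12$-Lipschitz map. Every component is at most $3+2/\beta=\kappa$ in absolute value. The three stated properties follow.

Suppose first that $G'$ is replaced by $G$. Since $\mathbf 1-x$ and $\mathbf 1-y$ are nonnegative, the component-wise CVaR is then
\[
F^\circ(z)=\begin{pmatrix}x-y+\eta V_G(\bar z)\\ y-x+\eta V_G(\bar z)\end{pmatrix}.
\]
The two blocks have opposite tail events. This turns the skew-symmetric part into a symmetric one, which cancels the identity on the diagonal $x=y$. By Lemma~\ref{le:tube}(ii), thinning changes $T_G(\bar z)$ with probability at most $3q$. Hence~\eqref{eq:cvar-lip} gives
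\[
\norm{F(z)-F^\circ(z)}_\infty\le6q\eta/\alpha=\eps_0 .
\]

Let $\res_2(z,F)\le\eps_0$. Then there is $e$ with $\norm e\le2\eps_0$ and $\langle F^\circ(z)+e,z'-z\rangle\ge0$ for all $z'\in\XX$. Take $z'=(T_G(\bar z),T_G(\bar z))$, and write $V=V_G(\bar z)$ and $\Delta=(x-y)/2$. Then
\[
\norm{z'-z}^2=\norm V^2+\norm\Delta^2,\qquad
\langle F^\circ(z),z'-z\rangle=-\eta\norm V^2-2\norm\Delta^2 .
\]
It follows that $\norm V\le\norm{z'-z}\le2\eps_0/\eta=\rho/2$. By Lemma~\ref{le:tube}(iii), $\bar z$ is within $\rho/2$ of $v_b$, where $b$ is the last vertex of $G$.

This applies in particular to every true solution. So if $\widehat z$ has residual at most $\eps_0$, or is within $\frac12$ of a solution, then the average of its two blocks is within $0.51$ of $v_b$. The vectors $v_1,\dots,v_J$ are at mutual distance at least $\sqrt{1.8}$, so this identifies $b$.

Draw $G$ uniformly. The signs $\xi$ carry no information about $G$. By Lemma~\ref{le:path}, $b$ is identified with probability at most $2/(Jq^N)$. For suitable $c$ and $n_0$, the bound on $N$ gives $q^N\ge J^{-1/2}$ and $J\ge16$. The probability is then at most $\frac12$, which proves (i).

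(ii) Let $\widehat F$ be the sample mean map. Both $F$ and $\widehat F$ are $\frac12$-strongly monotone and $\kappa$-Lipschitz. Let $z^*$ and $\widehat z$ be the corresponding solutions, and put $R=\norm{\widehat F(z^*)-F(z^*)}$. Then $\Eb R\le\kappa/\sqrt N$. Adding the two variational inequalities gives $\norm{\widehat z-z^*}\le2R$. Consequently,
\[
\res_2(\widehat z,F)\le\norm{\widehat F(\widehat z)-F(\widehat z)}\le(1+4\kappa)R .
\]
Taking expectations completes the proof.
\end{proof}

For $\alpha\le\frac12$, the theorem has $\kappa=5$. It shows that the monotonicity of $F$ assumed in~\cite{VC} cannot be replaced by monotonicity of the realizations if a dimension-free guarantee is wanted.

\section{Application: Estimating CVaR-based Wardrop Equilibria}

Consider the routing model of~\cite{Ch}. There is a finite set $\PP$ of paths, partitioned according to origin-destination (OD) pairs. We take each demand to be at most one, so the feasible path flows form a convex compact set $\mathcal H\subset[0,1]^{\PP}$. Path $p$ has a nonnegative continuous cost $C_p(h,u)$. As in that model, the cost may be a general function of the flow $h$. Put $F_p(h)=\CVaR_\alpha[C_p(h,u)]$. A feasible flow is an \emph{$\eps$-equilibrium} if every path carrying flow has CVaR within $\eps$ of the least CVaR for its OD pair.

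\begin{corollary}[One uncertain path versus two]
Consider routing games whose path costs satisfy Assumption~\ref{as:var}, with parameters as in Theorem~\ref{th:main}. The task is to find an $\eps$-equilibrium with probability at least $1-\zeta$.
\begin{enumerate}
\item If only one path has an uncertain cost, then on every network it suffices to use
\[
C\frac{\sigma^2}{\alpha^2\eps^2}\log\frac{|\PP|\log(M/\eps)}\zeta
\]
samples.
\item For every even $|\PP|\ge4$, there are a network and cost functions with two uncertain paths for which every estimator needs, in the worst case over $\Pb$, at least
\[
c\frac{\sigma^2}{\alpha^2\eps^2}\Bigl(|\PP|\log\frac M\eps+\log\frac1\zeta\Bigr)
\]
samples. This order suffices on every network, with any number of uncertain paths.
\end{enumerate}
\end{corollary}

\begin{proof}
An $\eps/2$-solution of $\VI(\mathcal H,F)$ is an exact equilibrium for costs perturbed by at most $\eps/2$, and hence is an $\eps$-equilibrium. Proposition~\ref{pr:upper} gives both upper bounds.

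For the lower bound, take $n=|\PP|/2$ OD pairs, each with unit demand and two paths. Let $x_i$ be the flow on the first path of pair $i$. With $f$ the hard instance of Theorem~\ref{th:main} for $r=2$, give this path the cost $f_i(x,u)+4\eps\ge0$, and give the other path the cost $4\eps$. By~\eqref{eq:box}, the $\eps$-equilibria are exactly the $\eps$-solutions of that instance.
\end{proof}

The lower bound uses general path costs. We do not claim it for costs that are sums of increasing functions of individual edge loads.

\section{Conclusions}

We determined the minimax sample complexity of CVaR-based VIs with a Lipschitz map and bounded variance, for small residuals in the maximum norm. With two uncertain components, the covering number in the SAA analysis reflects a real statistical cost. With one, the dependence on dimension is exponentially smaller. We also showed that any fixed amount of risk aversion can make the sample size grow linearly with dimension, for a class of strongly monotone random functions whose risk-neutral problems are dimension-free.

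Three questions are not settled here. The first is the exact dependence on $\eps$ for bounded functions, where the two sides of Theorem~\ref{th:bounded} differ. The second is how the rates change when the size of the uncertainty set is restricted. The third is the minimax rate for a prescribed feasible set other than the cube.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{le:est}]
Let $\widehat\Eb$ denote the average over a block of $b$ samples, and let $\widehat C$ be the empirical CVaR of the block. We claim that
\begin{equation}\label{eq:mad}
\Eb\bigl|\widehat C-\CVaR_\alpha[Z]\bigr|\le3\eps\sqrt{N_0/b}.
\end{equation}
For $\alpha=1$ this is the usual bound for a sample mean, so let $\alpha<1$.

Let $t$ and $\widehat t$ be $(1-\alpha)$-quantiles of the true and empirical distributions. They attain the respective infima in the definition of CVaR~\cite{SDR}. Choose a function $\lambda:\R\to[0,1]$ that equals $1$ above $t$, equals $0$ below $t$, and satisfies $\Eb\lambda(Z)=\alpha$. Put $g(z)=[z-t]_+=\lambda(z)(z-t)$. Since $[z-\widehat t]_+\ge\lambda(z)(z-\widehat t)$,
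\[
t+\frac{\widehat\Eb g}\alpha+(\widehat t-t)\Bigl(1-\frac{\widehat\Eb\lambda}\alpha\Bigr)\le\widehat C\le t+\frac{\widehat\Eb g}\alpha .
\]
We have $\CVaR_\alpha[Z]=t+\Eb g/\alpha$ and $\Var\lambda(Z)\le\alpha(1-\alpha)$. The Cauchy--Schwarz inequality therefore gives
\[
\Eb\bigl|\widehat C-\CVaR_\alpha[Z]\bigr|
\le\frac{\sqrt{\Var g(Z)}}{\alpha\sqrt b}
+\sqrt{\Eb(\widehat t-t)^2}\,\sqrt{\frac{1-\alpha}{\alpha b}} .
\]

If $|Z|\le\frac12$, then $\Var g(Z)\le\alpha$ and $|\widehat t-t|\le1$, which proves~\eqref{eq:mad}. In the variance case, translate $Z$ to have mean zero. Then $\Var g(Z)\le\sigma^2$. Each quantile has mass at least $\alpha(1-\alpha)$ on each of its two closed sides, under the respective distribution. Thus $t^2$ and $\Eb\widehat t^{\,2}$ are at most $\sigma^2/(\alpha(1-\alpha))$, and the right side is at most $3\sigma/(\alpha\sqrt b)$. This is again~\eqref{eq:mad}.

Take $b=\lceil48^2N_0\rceil$. By Markov's inequality, a block has error greater than $\eps/4$ with probability at most $\frac14$. By Hoeffding's inequality, the median of an odd number $k\ge8\log(1/\zeta)$ of independent block estimates has error greater than $\eps/4$ with probability at most $e^{-k/8}\le\zeta$.
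\end{proof}

\begin{thebibliography}{99}

\bibitem{ADS} F.~Areces, J.~C. Duchi and M.~Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

\bibitem{Br} F.~E. Browder. On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasiliensis Mathematicae} 4, 1960.

\bibitem{CD} X.~Chen and X.~Deng. On the complexity of 2D discrete fixed point problem. \emph{Theoretical Computer Science} 410, 2009.

\bibitem{CDT} X.~Chen, X.~Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM} 56, 2009.

\bibitem{Ch} A.~Cherukuri. Sample average approximation of conditional value-at-risk based variational inequalities. arXiv:2208.11403, 2022.

\bibitem{DLLO} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Annals of Statistics} 44, 2016.

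\bibitem{Fe} V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{GL} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization} 23, 2013.

\bibitem{HPV} M.~D. Hirsch, C.~H. Papadimitriou and S.~A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity} 5, 1989.

\bibitem{JLZ} Y.~Ji, G.~Lan and J.~Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.

\bibitem{JNT} A.~Juditsky, A.~Nemirovski and C.~Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems} 1, 2011.

\bibitem{MM} O.~Melnikov and J.~Milz. Randomized quasi-Monte Carlo methods for risk-averse stochastic optimization. arXiv:2408.02842, 2024.

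\bibitem{Pa} C.~H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{Journal of Computer and System Sciences} 48, 1994.

\bibitem{Ru} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{IEEE Symposium on Foundations of Computer Science}, 2016.

\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research} 11, 2010.

\bibitem{SDR} A.~Shapiro, D.~Dentcheva and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming}. SIAM, second edition, 2014.

\bibitem{SX} A.~Shapiro and H.~Xu. Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation. \emph{Optimization} 57, 2008.

\bibitem{VC} J.~Verbree and A.~Cherukuri. Stochastic approximation approaches for CVaR-based variational inequalities. arXiv:2211.07227, 2022.

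\bibitem{Xu} H.~Xu. Sample average approximation methods for a class of stochastic variational inequality problems. \emph{Asia-Pacific Journal of Operational Research} 27, 2010.

\end{thebibliography}

\end{document}
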